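# ON THE UNIMODALITY THEOREM FOR TIKHONOV REGULARIZED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Ben-Tal reduced the *Tikhonov regularized total least squares* (TRTLS) problem to the minimization of a function $\mathcal G$ of one variable. They proved that $\mathcal G$ is differentiable and strictly unimodal when the regularization matrix is the identity and the data satisfy a nondegeneracy condition. We give a short, self-contained proof, which squeezes $\mathcal G$ between two explicit functions and uses neither the implicit function theorem nor second derivatives of $\mathcal G$. It shows that, for the identity regularization matrix, the nondegeneracy condition can be dropped. For a general regularization matrix of full row rank, we also give short proofs of their attainability theorem, norm bound, and derivative formula, under the original hypotheses.

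**Key words.** total least squares, Tikhonov regularization, unimodality, trust region subproblem

**AMS subject classifications.** 65F20, 90C20, 90C32

## 1. Introduction

When both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ come from measurements, the system $Ax\approx b$ is often treated by total least squares, which makes it consistent by the smallest possible correction of the data. For ill-conditioned systems a penalty on $x$ is added, giving

$$
\text{(TRTLS)}\qquad \min_{E,r,x}\left\{\|E\|^2+\|r\|^2+\rho\|Lx\|^2:\ (A+E)x=b+r\right\}. \tag{1}
$$

Throughout, $\rho>0$, the matrix $L\in\mathbb R^{k\times n}$ has full row rank, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

Beck and Ben-Tal [1] approached this nonconvex problem through the function

$$
\mathcal G(\alpha)=\min_{\|x\|^2=\alpha-1}\left\{\frac{\|Ax-b\|^2}{\alpha}+\rho\|Lx\|^2\right\},\qquad \alpha\ge1. \tag{2}
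$$

The result that guarantees global convergence of their line search is [1, Theorem 5.1]. It states that if $L=I$ and

$$
A^Tb\notin \operatorname{Null}\big(A^TA-\lambda_{\min}(A^TA)I\big)^\perp, \tag{3}
$$

then $\mathcal G$ is differentiable on $(1,\infty)$ and strictly unimodal. Their proof starts from the optimality conditions for the trust region subproblem (TRS). It shows that a bordered Jacobian is nonsingular, obtains a smooth path of minimizers from the implicit function theorem, and differentiates twice along the path to see that $\mathcal G''>0$ at stationary points. Continuity is treated separately, by a theorem on marginal functions and an estimate at $\alpha=1$.

The later papers [6, 9] quote the unimodality theorem, and we know of no other published proof of it. The closest related work concerns hidden convexity. A TRS becomes a convex problem after diagonalization and a nonlinear change of variables [2]. For $L=I$, Yang, Xia, Wang, and Peng [10] reduced (1) to a scalar equation in a dual variable; our description follows the survey [8, section 4.3], where the reduction passes through the S-lemma with equality and a semidefinite program. For general $L$, Xia, Wang, and Yang [9, section 4.1] used TRS duality to bound $\mathcal G$ from below, between two given points, by a function of the form $c_1\alpha+c_2/\alpha+c_3$.

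In this paper we prove the unimodality theorem for $L=I$ without assuming (3). At each point $\beta>1$, a function of the form just mentioned touches $\mathcal G$ from below, and rescaling a minimizer gives a function that touches it from above. This pair of inequalities shows both that $\mathcal G$ is differentiable and that $\alpha^2\mathcal G'(\alpha)$ is strictly increasing. The only optimization result we assume is the Lagrange multiplier rule on a sphere.

Section 2 recalls the passage from (1) to (2). In section 3, attainability and the norm bound [1, Theorems 3.1 and 4.3] are derived from a single estimate, under the eigenvalue condition of [1]. Section 4 treats continuity and, under the regularity condition of [1, Theorem 4.2], smoothness for general $L$. The unimodality theorem is proved in section 5. Its proof depends only on the two short Lemmas 4.1 and 4.2.

## 2. Reformulation of the TRTLS problem

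The constraint in (1) says that the matrix $(E,\,-r)$ maps $(x^T,1)^T$ to $b-Ax$. By the Cauchy–Schwarz inequality,

$$
\|Ax-b\|^2\le\big(\|E\|^2+\|r\|^2\big)\big(\|x\|^2+1\big).
$$

Equality holds for the feasible pair $r=(Ax-b)/(\|x\|^2+1)$, $E=-rx^T$. Hence, as in [1], problem (1) is equivalent to

$$
f^*=\inf_{x\in\mathbb R^n}\mathcal H(x),\qquad \mathcal H(x)=\frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2. \tag{4}
$$

Since $\mathcal G(\alpha)$ is the minimum of $\mathcal H$ on the sphere $S_\alpha=\{x:\|x\|^2=\alpha-1\}$, we have $f^*=\inf_{\alpha\ge1}\mathcal G(\alpha)$.

## 3. Attainability and a bound on optimal solutions

If $k=n$, then $\mathcal H(x)\le\mathcal H(0)$ implies $\|x\|^2\le\|b\|^2/(\rho\lambda_{\min}(LL^T))$. Optimal solutions therefore exist and obey this bound.

Suppose that $k<n$, and let the columns of $F$ be an orthonormal basis of $\operatorname{Null}(L)$. Set

$$
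l_1=\lambda_{\min}(F^TA^TAF),\qquad
l_2=\lambda_{\min}\begin{pmatrix}F^TA^TAF&F^TA^Tb\\ b^TAF&\|b\|^2\end{pmatrix},
$$

$$
\sigma=\sqrt{\lambda_{\max}(A^TA)},\qquad \delta=\frac{l_2}{\rho\lambda_{\min}(LL^T)},\qquad \kappa=\|b\|+\sigma\sqrt\delta .
$$

**THEOREM 3.1.** *If $k<n$ and $l_2<l_1$, then $f^*\le l_2$, the infimum in (4) is attained, and every optimal solution $x$ satisfies*

$$
\|x\|^2\le R^2+\delta,\qquad\text{where}\quad R=\frac{2\sqrt{l_1}\,\kappa}{l_1-l_2}. \tag{5}
$$

*Proof.* The number $l_2$ is the minimum of $\|AFv-tb\|^2$ subject to $\|v\|^2+t^2=1$. In particular, $0\le l_2\le\|b\|^2$. A minimizing pair has $t\ne0$ because $l_2<l_1$, and then $\mathcal H(Fv/t)=l_2$. The closed set $\{x:\mathcal H(x)\le l_2\}$ is thus nonempty. It suffices to prove (5) on this set, which is then compact.

Let $\mathcal H(x)\le l_2$, and write $x=u+w$ with $u\in\operatorname{Null}(L)$ and $w\perp\operatorname{Null}(L)$. From $\rho\lambda_{\min}(LL^T)\|w\|^2\le\rho\|Lx\|^2\le l_2$ we get $\|w\|^2\le\delta$, so $\|Aw-b\|\le\kappa$. Since $l_2\le\|b\|^2$ and $l_2<l_1\le\sigma^2$, we also have $l_2(1+\delta)\le\kappa^2$. Therefore

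$$
\sqrt{l_1}\,\|u\|-\kappa\ \le\ \|Ax-b\|\ \le\ \sqrt{l_2(\|x\|^2+1)}\ \le\ \sqrt{l_2\|u\|^2+\kappa^2}.
$$

If $\|u\|>R$, the left-hand side is positive. Squaring then gives $(l_1-l_2)\|u\|^2\le2\sqrt{l_1}\,\kappa\|u\|$, which contradicts $\|u\|>R$. Hence $\|u\|\le R$, and (5) follows. $\square$

*Remarks.*

1. The bound in [1, Theorem 4.3] is $\|x\|^2\le\max\{1,N/(l_1-l_2)\}^2+\delta$, where
$$
N=\|b\|^2+\big(\sigma^2+\|A^Tb\|\big)\big(\delta+2\sqrt\delta\big)+l_1(1+\delta).
$$
It follows from (5), because $2\sqrt{l_1}\,\kappa\le l_1+\|b\|^2+2\sigma^2\sqrt\delta\le N$.

2. The test point $Fv/t$ and the splitting of $x$ are taken from [1]. Bounding a whole level set makes the subsequence arguments for attainability in [1, 6] unnecessary. Another explicit bound appears in [9, Theorem 7]; we do not claim that (5) improves on that one.

## 4. The function $\mathcal G$ for general $L$

### 4.1. Quadratic functions on a sphere

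The following fact is classical [5, 7]. We include its proof, which is the chord argument of Sorensen [7].

**LEMMA 4.1.** *Let $p$ be a polynomial of degree at most two on $\mathbb R^n$, and let $y\ne0$ minimize $p$ on the sphere $\|x\|=\|y\|$. Then there is $\lambda\in\mathbb R$ such that $y$ minimizes $q(x)=p(x)-\lambda\|x\|^2$ on all of $\mathbb R^n$.*

*Proof.* The Lagrange multiplier rule gives $\lambda$ with $\nabla q(y)=0$. Hence, for all $d\in\mathbb R^n$ and $t\in\mathbb R$,

$$
q(y+td)-q(y)=t^2\big(q(y+d)-q(y)\big).
$$

If $d^Ty\neq0$, take $t=-2d^Ty/\|d\|^2\ne0$. Then $\|y+td\|=\|y\|$, so the left-hand side is nonnegative. Thus $q(y+d)\ge q(y)$ for a dense set of vectors $d$, and by continuity for all $d$. $\square$

### 4.2. Continuity and smoothness

**LEMMA 4.2.** *The function $\mathcal G$ is continuous on $[1,\infty)$.*

*Proof.* We have $\mathcal G(\alpha)=\min_{\|z\|=1}\mathcal H(\sqrt{\alpha-1}\,z)$, and the function being minimized is uniformly continuous in $(\alpha,z)$ on each compact set $[1,T]\times\{z:\|z\|=1\}$. $\square$

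The next result is [1, Theorem 4.2], and it is not used in section 5. We prove it through the usual scalar secular equation of the TRS. Write the objective in (2) as

$$
p_\alpha(x)=x^TQ_\alpha x-2f_\alpha^Tx+\frac{\|b\|^2}{\alpha},\qquad
Q_\alpha=\frac{A^TA}{\alpha}+\rho L^TL,\qquad f_\alpha=\frac{A^Tb}{\alpha}.
$$

**THEOREM 4.1.** *Suppose that $\beta>1$ and $f_\beta\notin\operatorname{Null}(Q_\beta-\lambda_{\min}(Q_\beta)I)^\perp$. Then, for $\alpha$ near $\beta$, problem (2) has a unique minimizer $x(\alpha)$, with a unique multiplier $\lambda(\alpha)$ satisfying $(Q_\alpha-\lambda(\alpha)I)x(\alpha)=f_\alpha$. Moreover, $\mathcal G$ is infinitely differentiable near $\beta$, and*

$$
\mathcal G'(\alpha)=\lambda(\alpha)-\frac{\|Ax(\alpha)-b\|^2}{\alpha^2}. \tag{6}
$$

*Proof.* Let $y$ minimize $p_\beta$ on $S_\beta$. Lemma 4.1 gives $\lambda_0$ with $M=Q_\beta-\lambda_0I\succeq0$ and $My=f_\beta$. If $M$ were singular, we would have $\lambda_0=\lambda_{\min}(Q_\beta)$ and $f_\beta\perp\operatorname{Null}(M)$, contrary to the hypothesis.

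Hence $Q_\alpha-\lambda I\succ0$ for $(\alpha,\lambda)$ near $(\beta,\lambda_0)$, and $z(\alpha,\lambda)=(Q_\alpha-\lambda I)^{-1}f_\alpha$ is smooth there. At $(\beta,\lambda_0)$ we have $\partial_\lambda\|z\|^2=2y^TM^{-1}y>0$. By the implicit function theorem, the equation $\|z(\alpha,\lambda)\|^2=\alpha-1$ has a smooth local solution $\lambda(\alpha)$ with $\lambda(\beta)=\lambda_0$.

The point $x(\alpha)=z(\alpha,\lambda(\alpha))$ is the unique minimizer of $p_\alpha(x)-\lambda(\alpha)\|x\|^2$ on $\mathbb R^n$, and hence of $p_\alpha$ on $S_\alpha$. Its multiplier is unique because $x(\alpha)\ne0$. Thus $\mathcal G(\alpha)=p_\alpha(x(\alpha))$ is smooth. The chain rule gives (6), since $\nabla p_\alpha(x(\alpha))=2\lambda(\alpha)x(\alpha)$ and $2x(\alpha)^Tx'(\alpha)=1$. $\square$

## 5. Strict unimodality for $L=I$

We call $\mathcal G$ *strictly unimodal* if there is $\alpha^*\ge1$ such that $\mathcal G$ is strictly decreasing on $[1,\alpha^*]$ and strictly increasing on $[\alpha^*,\infty)$. This implies strict unimodality in the sense of [1] on every closed subinterval.

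**THEOREM 5.1.** *Let $L=I$ and $\rho>0$, and let $A$ and $b$ be arbitrary. Then $\mathcal G$ is differentiable on $(1,\infty)$, the function $\alpha^2\mathcal G'(\alpha)$ is strictly increasing there, and $\mathcal G$ is strictly unimodal.*

*Proof.* Fix $\beta>1$, and let $y$ minimize $\|Ax-b\|^2$ on $S_\beta$. Since $L=I$, we have $\mathcal G(\beta)=\mathcal H(y)$. By Lemma 4.1 there are numbers $\mu$ and $c_\beta$ such that

$$
\|Ax-b\|^2\ge\mu(\|x\|^2+1)+c_\beta\qquad\text{for all }x,
$$

with equality at $x=y$. Applying this on $S_\alpha$ bounds $\mathcal G(\alpha)$ from below, while rescaling $y$ to lie on $S_\alpha$ bounds it from above:

$$
\mu+\frac{c_\beta}{\alpha}+\rho(\alpha-1)\ \le\ \mathcal G(\alpha)\ \le\ \mathcal H\!\left(\sqrt{\frac{\alpha-1}{\beta-1}}\;y\right)\qquad(\alpha>1). \tag{7}
$$

Both bounds are smooth in $\alpha$ and equal $\mathcal G(\beta)$ at $\alpha=\beta$. Their difference has a minimum at $\beta$, so their derivatives agree there. The difference quotient of $\mathcal G$ at $\beta$ lies between those of the two bounds. Hence $\mathcal G'(\beta)$ exists, and

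$$
\beta^2\mathcal G'(\beta)=\rho\beta^2-c_\beta. \tag{8}
$$

The left inequality in (7) can be written as

$$
\mathcal G(\alpha)-\mathcal G(\beta)\ge c_\beta\left(\frac1\alpha-\frac1\beta\right)+\rho(\alpha-\beta).
$$

Exchanging $\alpha$ and $\beta$ and adding gives $(c_\alpha-c_\beta)(1/\alpha-1/\beta)\ge0$. Thus $c_\beta$ is nonincreasing in $\beta$, and by (8), $\beta^2\mathcal G'(\beta)$ increases strictly to $+\infty$.

Consequently, there is $\alpha^*\ge1$ such that $\mathcal G'<0$ on $(1,\alpha^*)$ and $\mathcal G'>0$ on $(\alpha^*,\infty)$. Since $\mathcal G$ is continuous on $[1,\infty)$ by Lemma 4.2, it is strictly unimodal. $\square$

*Remarks.*

1. The lower bound in (7) is a supporting-line form of the hidden convexity of the TRS [2, 8], and it has the same shape as the underestimators in [9]. Proving differentiability of a value function by touching it from both sides is a known device in mathematical economics; see Benveniste and Scheinkman [3] and the sandwich lemma of Clausen and Strub [4]. Our contribution is to combine the two in (7), which replaces the sensitivity analysis of [1].

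2. We have $c_\beta=\|Ay-b\|^2-\mu\beta$, and the multiplier of $y$ in (2) is $\rho+\mu/\beta$. Hence (8) is formula (6), now valid for $L=I$ at every $\beta>1$ and for every choice of minimizer. Bisection on the sign of (6), started from an interval containing $\alpha^*$, therefore converges to $\alpha^*$ whether or not (3) holds.

3. The theorem does not extend to arbitrary $L$; see [1, Figure 2] and [9, Example 1].

*Example.* Without (3), the second derivative used in [1] may fail to exist. Take $L=I$, $A=\operatorname{diag}(1,0)$, and $b=(1,0)^T$. Minimizing $(x_1-1)^2$ subject to $x_1^2+x_2^2=\alpha-1$ gives

$$
\mathcal G(\alpha)=\frac{\max\{0,\,1-\sqrt{\alpha-1}\}^2}{\alpha}+\rho(\alpha-1).
$$

At $\alpha=2$ the left and right derivatives of $\mathcal G'$ are $1/4$ and $0$. The differentiability in Theorem 5.1 therefore cannot be strengthened to twice differentiability.
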